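# The Longest Transferable Training Horizon in Shallow Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakai and Imaizumi (2026) proved that a learning rate tuned on a shallow linear network of width $n$ transfers to infinite width for $T=o(\sqrt n)$ steps. They fix the dataset and assume that the labels are correlated with both extreme eigenvectors of the Gram matrix. We determine how long the horizon can be when the sample size $m\le n$ grows and the tuner may use the proxy network in any way. Call a tuning rule consistent if, uniformly over well-conditioned datasets with such correlations, its infinite-width loss is within a factor $1+o_p(1)$ of the optimum. We prove three results. (i) Reusing the proxy's optimal learning rate is consistent if and only if $T=o(\sqrt{n/m})$. (ii) A rule that debiases the proxy and extrapolates in the horizon is consistent whenever $T=o(\sqrt{n/m}\,\log^2m)$. (iii) No rule is consistent beyond this horizon. If the squared correlations are only bounded below by $w\ge m^{-1/3}$, the optimal horizon has order $\sqrt{n/m}\,\log^2m/\log(1/w)$.

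## 1 Introduction

### 1.1 Background and Motivation

In $\mu$Transfer, a learning rate is selected on a narrow proxy and then used to train a wide network (Yang et al., 2021). Hayou (2026) proved that the selected value converges with width for linear networks at a fixed horizon. Ghosh et al. (2026) call transfer *fast* when the loss caused by reusing this value is negligible compared with the loss gap between the two widths.

Two recent papers let the horizon $T$ grow with the width $n$. Sakai and Imaizumi (2026) prove fast transfer for $T=o(\sqrt n)$ in a shallow linear network on a fixed dataset. Wen et al. (2026) analyze sketched regression with a power-law spectrum, where their population gradient descent results cover $T\asymp n^\gamma$ with $\gamma<1/2$.

Both papers fix the spectrum in advance and select the learning rate by minimizing the proxy's loss. In practice the dataset grows with the model. A tuner can also do more than minimize one curve: it can correct for finite width, compare several proxies, or extrapolate from short runs. A failure of the usual procedure does not exclude these repairs. This leads to the question:

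> *Given a proxy of width $n$ and a dataset of size $m$, what is the longest horizon for which any procedure can find a near-optimal learning rate?*

### 1.2 This Study

We answer this question in the model of Sakai and Imaizumi (2026), under a quantitative form of their endpoint activity assumption. The labels must put weight at least $w$ on each extreme eigenvector of the Gram matrix.

- **A lower bound for every tuning rule.** Let $T_*=\sqrt{n/m}\,\log^2m/\log(1/w)$. Once $T\ge CT_*$, every rule loses a factor $e^{cT/T_*}$ on some dataset, even if it sees all hidden features of the proxy (Theorem 3.1).
- **A rule that attains this horizon.** A debiasing and extrapolation rule is near-optimal whenever $T=o(T_*)$ (Theorem 3.2). For fixed $w$, this condition is necessary and sufficient (Corollary 3.3).
- **The threshold for direct transfer.** For fixed $w$, reusing the proxy's optimum works exactly when $T=o(\sqrt{n/m})$ (Theorem 3.4). At every horizon with $\sqrt{n/m}\lesssim T\ll\sqrt n$, an explicit dataset also makes fast transfer fail (Proposition 3.5).

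Thus the $\sqrt n$ horizon shrinks by a factor $\sqrt m$ when the sample size grows. Better use of the proxy recovers a factor of order $\log^2m$, and no more. Appendix A discusses other related work and the sources of our techniques.

## 2 Problem Setup and Transfer Framework

### 2.1 Model and exact loss dynamics

The network is $f_n(x)=V^\top W_1W_0x$, with $W_0\in\mathbb R^{n\times d}$, $W_1\in\mathbb R^{n\times n}$ and $V\in\mathbb R^n$. At initialization their entries are independent centered Gaussians with variances $1/d$, $1/n$ and $1/n^2$, respectively. For data $X\in\mathbb R^{m\times d}$ and $y\in\mathbb R^m$, set

$$K=d^{-1}XX^\top,\qquad H_n=XW_0^\top,\qquad S=n^{-1}H_nH_n^\top,\qquad A_n=n\|V\|^2S .$$

The columns of $H_n$ are independent $\mathcal N(0,K)$ vectors.

Only $W_1$ is trained, by gradient descent with step $\eta/2$ on $\|f_n(X)-y\|^2$. Compared with Sakai and Imaizumi, we have multiplied the loss by $2m$ and divided the learning rate by $m$. This changes none of the ratios below. Each step multiplies the residual by $I-\eta A_n$ (their Proposition 2.1). With initial residual $\chi_n$, the loss after $T$ steps and its infinite-width counterpart are

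$$\phi_{n,T}(\eta)=\chi_n^\top(I-\eta A_n)^{2T}\chi_n,\qquad \phi_{\infty,T}(\eta)=y^\top(I-\eta K)^{2T}y .$$

Given $W_0$ and $V$, we have $\chi_n+y\sim\mathcal N(0,A_n/n)$.

### 2.2 Infinite-width objectives and spectral geometry

Let $\lambda_+$ and $\lambda_-$ be the largest and smallest positive eigenvalues of $K$.

**Definition 2.1 (Quantitative endpoint activity).** The class $\mathcal D_m(w)$ consists of the datasets with $m$ samples, in any input dimension, such that:

- $\|y\|=1$ and $y\in\operatorname{range}(K)$;
- $\lambda_-\in[1/2,3/2]$ and $\lambda_+\in[2,4]$, and both are simple;
- their unit eigenvectors satisfy $\langle y,u_\pm\rangle^2\ge w$.

Let $\mu$ be the spectral measure of $K$ at $y$, so that $\mu(f):=\int f\,d\mu=y^\top f(K)y$. It belongs to the set $\mathcal M$ of finitely supported probability measures whose extreme atoms lie in $[1/2,3/2]$ and $[2,4]$ and each have mass at least $w$. For $\nu\in\mathcal M$, define

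$$\phi_{\nu,T}(\eta)=\int(1-\eta\lambda)^{2T}d\nu(\lambda),\qquad q_\nu(\eta)=\max_{\lambda\in\operatorname{supp}\nu}|1-\eta\lambda| .$$

Then $\phi_{\infty,T}=\phi_{\mu,T}$.

### 2.3 Tuning rules and transfer quantities

Let $\eta_{n,T}$ and $\eta_{\infty,T}$ minimize $\phi_{n,T}$ and $\phi_{\infty,T}$ over $\eta\ge0$, and write $\phi_T^*=\phi_{\infty,T}(\eta_{\infty,T})$. The loss gap and the transfer suboptimality gap of Ghosh et al. (2026) are

$$a_{n,T}=|\phi_{n,T}(\eta_{n,T})-\phi_T^*|,\qquad c_{n,T}=\phi_{\infty,T}(\eta_{n,T})-\phi_T^* .$$

Transfer is *fast* if $c_{n,T}=o_p(a_{n,T})$.

**Definition 2.2.** A *tuning rule* $\hat\eta\ge0$ is a measurable function of $y$, $H_n$, $V$, the initial $W_1$, and independent randomness. It may depend on $n,m,T,w$. Its *regret* is

$$\mathcal R_T(\hat\eta)=\log\big(\phi_{\infty,T}(\hat\eta)/\phi_T^*\big).$$

The rule is *consistent* if $\sup_{\mathcal D_m(w)}\mathrm P(\mathcal R_T(\hat\eta)>\varepsilon)\to0$ for every $\varepsilon>0$. The rule $\hat\eta=\eta_{n,T}$ is called *direct transfer*.

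A rule may retrain $W_1$ any number of times, with any labels, optimizer or horizon. It sees the inputs only through the proxy's features. Some such restriction is needed, since knowing $X$ amounts to having the infinite-width model.

The regret of direct transfer is $\log(1+c_{n,T}/\phi_T^*)$. On a fixed dataset with $1\ll T\ll\sqrt n$, Theorem 3.4 of Sakai and Imaizumi gives $c_{n,T}/\phi^*_T=\Theta_p(T^2/n)$ and $c_{n,T}/a_{n,T}=\Theta_p(T/\sqrt n)$. There, the two criteria are governed by the same parameter. We normalize by $\phi_T^*$ because, for growing $m$, the gap $a_{n,T}$ can exceed $\phi^*_T$ by an arbitrarily large factor (Proposition 3.5). A small ratio $c_{n,T}/a_{n,T}$ then says little about the target loss.

**Conventions.** Throughout, $m,T,w$ depend on $n\to\infty$ and satisfy

$$m\to\infty,\qquad m\le n,\qquad T\to\infty,\qquad m^{-1/3}\le w\le 1/10 .$$

We write

$$\sigma=\sqrt{m/n},\qquad T_*=\frac{\log^2m}{\sigma\log(1/w)} .$$

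Note that $T_*\ge3\log m\ge9\log(1/w)$. The constants $c,C$ and those implied by $\lesssim$ are absolute. Stochastic orders are uniform over $\mathcal D_m(w)$, and $\|\cdot\|$ is the Euclidean or operator norm.

## 3 Main results

### 3.1 The optimal horizon

Our first result limits every rule.

**Theorem 3.1 (Lower bound).** There are absolute constants $c,C>0$ such that the following holds. If $T\ge CT_*$, then for all large $n$ and every tuning rule,

$$\sup_{\mathcal D_m(w)}\mathrm P\big(\mathcal R_T(\hat\eta)\ge c\,T/T_*\big)\ge\frac13 .$$

If $w$ is fixed and $T/T_*\not\to0$, then no tuning rule is consistent.

The rule defined in Section 4.1 reaches this horizon.

**Theorem 3.2 (Upper bound).** If $T=o(T_*)$, then the extrapolation rule $\hat\eta^{\mathrm{ex}}$ is consistent. For arbitrary $T$, with probability tending to one uniformly over $\mathcal D_m(w)$,

$$\mathcal R_T(\hat\eta^{\mathrm{ex}})\le C\log(1/w)\,(1+T/T_*) .$$

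Combining the two theorems gives the following.

**Corollary 3.3 (Sharp threshold).** Fix $w$. A consistent tuning rule exists if and only if

$$T=o\big(\sqrt{n/m}\,\log^2m\big).$$

For $T\ge CT_*$, the smallest worst-case regret has order $T\sqrt{m/n}/\log^2m$, in the sense of Theorems 3.1 and 3.2.

### 3.2 A direct-transfer benchmark

**Theorem 3.4 (Threshold for direct transfer).** Fix $w$. Direct transfer is consistent if and only if $T=o(\sqrt{n/m})$.

For example, when $m\asymp n$, direct transfer is inconsistent at every diverging horizon. The best rule remains consistent for $T=o(\log^2n)$.

### 3.3 Counterexample to fast transfer

The next example has simple extreme eigenvalues, each carrying half of the label weight, and its horizon satisfies $T=o(\sqrt n)$.

**Proposition 3.5 (Failure below the $\sqrt n$ horizon).** Suppose $r\to\infty$, $r\le m$ and $T\sqrt{r/n}\to\xi\in(0,\infty)$. Let

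$$K=\operatorname{diag}(3,\,1-n^{-1},\,1,\dots,1,\,0,\dots,0)$$

have rank $r$, and let $y=(e_1+e_2)/\sqrt2$. Put $M=\frac1{2\pi}\int_{-2}^2e^{2\xi s}\sqrt{4-s^2}\,ds>1$. Then

$$\frac{a_{n,T}}{\phi_T^*}\xrightarrow{p}M^{3/4}-1,\qquad \frac{c_{n,T}}{\phi_T^*}\xrightarrow{p}\frac{M^{3/4}+3M^{-1/4}}4-1>0 .$$

In particular, direct transfer is neither fast nor consistent.

## 4 Structure of the proofs

### 4.1 Debiasing and extrapolation

From the proxy, compute the rational functions

$$g(z)=y^\top(z-S)^{-1}y,\qquad \tau(z)=\tfrac1n\operatorname{tr}\big(S(z-S)^{-1}\big),\qquad \omega(z)=\frac z{1+\tau(z)} .$$

For a polynomial $f$, define

$$\Lambda(f)=\frac1{2\pi i}\oint f(\omega(z))\,(1+\tau(z))\,g(z)\,\omega'(z)\,dz,$$

where the contour encloses all poles. This is a debiased estimate of $\mu(f)$. For instance, $\Lambda(\lambda^2)=y^\top S^2y-n^{-1}\operatorname{tr}(S)\,y^\top Sy$.

Let $\hat\lambda_\pm$ be the extreme positive eigenvalues of $S$. Let $\hat{\mathbb D}\subset\mathbb C$ be the closed disc with diameter $[\hat\lambda_--1200\sigma,\hat\lambda_++1200\sigma]$. Define the misfit of $\nu\in\mathcal M$ by

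$$e(\nu)=\sup\Big\{|\Lambda(f)-\nu(f)|:\ f\text{ a polynomial},\ \max_{\hat{\mathbb D}}|f|\le1\Big\}.$$

Enumerate the members of $\mathcal M$ with rational atoms and masses. Let $\hat\nu$ be the first whose misfit is at most $m^{-1/2}$ plus the infimum over this list. The *extrapolation rule* is

$$\hat\eta^{\mathrm{ex}}=\arg\min_{\eta\ge0}\phi_{\hat\nu,T}(\eta).$$

Each of two steps gains one logarithm. Debiasing determines the loss up to horizons of order $\sigma^{-1}\log m$. Chebyshev approximation then determines it up to order $\sigma^{-1}\log^2m$, because $x^N$ is close on $[-1,1]$ to a polynomial of degree about $\sqrt N$. Appendix C gives the details.

### 4.2 A hidden chain

The hard datasets contain a chain of $k=\lceil\log m\rceil$ random directions. One end is attached to the labels, and a parameter $t$ acts on the other end.

For $t\ge0$, let $\Delta_t$ be the symmetric tridiagonal matrix, indexed by $0,\dots,k$, with quadratic form

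$$x^\top\Delta_tx=\Big(\frac{x_0}{\sqrt k}-x_1\Big)^2+\sum_{j=1}^{k-1}(x_j-x_{j+1})^2-\frac tk\,x_k^2 .$$

The null vector of $\Delta_0$ is $(\sqrt k,1,\dots,1)$. Half of its weight lies at site $0$, which will give endpoint activity.

Let $G$ be a $2(m-2)\times k$ standard Gaussian matrix with upper half $G_1$. Put

$$\tilde U=\sqrt2\,G_1(G^\top G)^{-1/2},\qquad U=\operatorname{diag}(1,\tilde U)\in\mathbb R^{(m-1)\times(k+1)} .$$

Rows and columns of $U$ are indexed from $0$. Fix a sufficiently small absolute constant $\theta>0$ and let $\rho=\theta\sigma$. For $0\le t\le k$, define

$$J=\rho(I-\Delta_t),\quad \Theta=UJU^\top,\quad \Sigma=(I+\Theta)^{-1},\quad K=\operatorname{diag}\big(3,(1+\rho)\Sigma\big),\quad y=\frac{(1,e_0)}{\sqrt2}. \tag{1}$$

This Gram matrix is realized by $d=m$ and $X=\sqrt m\,K^{1/2}$. Let $P_t$ be the law of $H_n$, averaged over $U$.

**Proposition 4.1 (The end of the chain is hard to observe).** There is an absolute constant $C_0$ such that, for large $m$ and all $t,t'\in[0,k]$,

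$$\operatorname{TV}(P_t,P_{t'})\le C_0|t-t'| .$$

Changing $t$ by a constant moves $\lambda_-$ by order at least $\sigma/\log^2m$. By Proposition 4.1, a small constant change cannot be reliably detected.

The difficulty is that the proxy does carry information about the chain, since its first direction is known. We show that the posterior means of the directions decay geometrically along the chain, and we use this to bound the Fisher information about $t$. Appendix D proves the proposition, and Appendix E deduces Theorem 3.1.

## 5 Implications for mechanisms of learning-rate transfer

**Relation to first-order sensitivities.** The limit laws of Sakai and Imaizumi involve only $u_\pm^\top(A_n-K)u_\pm$. These quantities are $O_p(n^{-1/2})$ in every dimension, so they do not reveal the failure in Proposition 3.5. That failure comes from mixing between an extreme eigenvector and many nearby modes that carry no label weight.

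**Relation to spectral explanations of transfer.** Noci et al. (2024) connect transfer with the stability of sharpness across widths. Every dataset in (1) has $\lambda_+=3$, so Theorem 3.1 holds even if the tuner is told the target's sharpness.

**Relation to extrapolation across widths.** The lower bound uses only that the tuner sees $n$ independent $\mathcal N(0,K)$ vectors. It therefore covers any collection of independent proxies of total width $n$, including procedures that fit a scaling law to their optima. For fixed $w$, the required total width is $n\gg mT^2/\log^4m$. Direct transfer requires $n\gg mT^2$.

## 6 Conclusion

With $m\le n$ samples and endpoint weight $w$, the longest horizon for which a width-$n$ proxy determines a near-optimal learning rate has order $\sqrt{n/m}\,\log^2m/\log(1/w)$. For fixed $w$, direct transfer falls short of it by a factor of order $\log^2m$.

These are worst-case results for one trainable linear layer. The extrapolation rule has large constants, and we make no claim about its computational cost. Theorem 3.1 concerns the ratio to the optimal target loss, rather than the ratio to $a_{n,T}$. When $w\to0$, our bounds on the regret beyond $T_*$ differ by a factor $\log(1/w)$. We do not treat $m>n$ or $w<m^{-1/3}$.

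## Appendix A. Additional related work

**Theory of transfer.** The model, the endpoint activity condition and the balance between the two spectral endpoints come from Sakai and Imaizumi (2026). Wen et al. (2026) also prove a fixed-horizon central limit theorem and analyze stochastic gradient descent. Their necessary and sufficient conditions compare two grid-search protocols at equal compute. We know of no earlier lower bound on the transferable horizon that covers all uses of the proxy and tracks the sample size.

**Spectrum estimation.** Correcting a sample covariance through the Marchenko–Pastur equation is the approach of El Karoui (2008) and Mestre (2008), and $\Lambda$ is a contour estimator of Mestre's type. The resolvent estimate in Lemma C.1 is an elementary case of an anisotropic law (see Knowles and Yin, 2017). We prove it to obtain uniformity as $m/n\to0$.

Kong and Valiant (2017) recover the eigenvalue distribution from estimated moments. Pelecanos et al. (2026), Fanizza et al. (2026) and Bakshi et al. (2026) study spectrum estimation for quantum states. These four papers concern the spectrum as a whole, whereas our lower bound must hide the position of one eigenvalue whose eigenvector is correlated with a known vector.

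**Polynomial approximation.** Logarithmic gains from polynomial approximation are familiar in functional estimation (Lepski et al., 1999; Cai and Low, 2011). The approximation of $x^N$ is due to Newman and Rivlin (1976). We use the random-walk form in Sachdeva and Vishnoi (2014).

**Hard instances.** Tridiagonal chains are the classical hard instances for first-order methods (Nesterov, 2004). Hiding them in a random subspace is standard in oracle lower bounds (Woodworth and Srebro, 2016). Our chain has strength below the spectral detection threshold of Baik et al. (2005). Here the tuner has no query limit, so the chain must be hidden by sampling noise alone.

## Appendix B. Basic estimates

**Lemma B.1.** For $\nu\in\mathcal M$ and $\eta\ge0$,

$$\eta\le4q_\nu(\eta),\qquad w\,q_\nu(\eta)^{2T}\le\phi_{\nu,T}(\eta)\le q_\nu(\eta)^{2T}. \tag{2}$$

If $T\ge\log(1/w)$, the minimizer of $\phi_{\nu,T}$ is within $2\log(1/w)/T$ of $\eta_*=2/(\lambda_++\lambda_-)$, where $\lambda_\pm$ are the extreme atoms of $\nu$.

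*Proof.* We have $q_\nu(\eta)=\max(1-\eta\lambda_-,\eta\lambda_+-1)$. Its minimum is $q_*=(\lambda_+-\lambda_-)/(\lambda_++\lambda_-)\in[1/7,1)$, and $q_\nu(\eta)\ge q_*+|\eta-\eta_*|/2$. Hence $\eta\le(1+q_\nu)/2\le4q_\nu$. The second part of (2) holds because $q_\nu$ is attained at an atom of mass at least $w$. At the minimizer, (2) gives $q_\nu\le w^{-1/(2T)}q_*$. Now use $e^x-1\le2x$ for $0\le x\le1/2$. ∎

Expanding the power shows that, for square matrices with $\|B\|\le q$,

$$\|(B+Z)^{2T}-B^{2T}\|\le q^{2T}\big(e^{2T\|Z\|/q}-1\big). \tag{3}$$

We use Gaussian integration by parts, the Gaussian Poincaré inequality, and the following published facts.

- **(F1)** For $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix are within $\sqrt b+x$ of $\sqrt a$, with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
- **(F2)** For $b\le a$ and $a+b\le N$, the upper left $a\times b$ block $Z$ of a Haar orthogonal $N\times N$ matrix has density proportional to $\det(I-Z^\top Z)^{(N-a-b-1)/2}$ on $\{\|Z\|<1\}$ (Eaton, 1989, Proposition 7.3).
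- **(F3)** Under a density $e^{-\Psi}$ on a convex open set with $\nabla^2\Psi\succeq aI$, every 1-Lipschitz function has fourth central moment at most $C/a^2$ (Ledoux, 2001, Chapter 2).
- **(F4)** Let $W$ be the sample covariance of $n$ standard Gaussian vectors in $\mathbb R^r$, with $r\to\infty$ and $r/n\to0$. The empirical spectral distribution of $\sqrt{n/r}\,(W-I)$ converges in probability to the semicircle law on $[-2,2]$ (Bai and Yin, 1988).

By (F1), all moments of $\|S\|$ are bounded, and

$$\mathrm P\big(\|S-K\|\le8\sigma\|K\|\big)\ge1-2e^{-m/2}. \tag{4}$$

## Appendix C. Proof of the upper bound

Almost surely $S$ and $K$ have the same range, which contains $y$. We restrict all matrices to this range, whose dimension is at most $m$. Let $\mathcal E=\{\|S-K\|\le32\sigma\}$, and let $\mathbb D(a)$ be the closed disc with diameter $[\lambda_--a,\lambda_++a]$.

### C.1 Accuracy of the debiased functional

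**Lemma C.1.** There are random variables $\varepsilon_n=O_p(m^{-1/2})$ such that, on $\mathcal E$, every polynomial $f$ satisfies

$$|\Lambda(f)-\mu(f)|\le\varepsilon_n\max_{\mathbb D(1100\sigma)}|f| .$$

*Proof.* Write $R=(z-S)^{-1}$ and $\delta=\operatorname{dist}(z,[\lambda_-,\lambda_+])$, so that $|z|\le4+\delta$. On $\mathcal E$, whenever $\delta\ge500\sigma$,

$$\|R\|\le2/\delta,\qquad|\tau|\le72\sigma^2/\delta\le0.15,\qquad|\omega-z|=\Big|\frac{z\tau}{1+\tau}\Big|\le100\sigma .$$

Let $\Gamma$ be the boundary of $\mathbb D(1000\sigma)$. On $\mathcal E$, the integrand defining $\Lambda$ has no pole on or outside $\Gamma$, and Cauchy's estimate gives $|\omega'|\le6/5$ on $\Gamma$. The curve $\omega(\Gamma)$ lies in $\mathbb D(1100\sigma)$ and winds once around $[\lambda_-,\lambda_+]$. Therefore

$$\mu(f)=\frac1{2\pi i}\oint_\Gamma f(\omega)\,y^\top(\omega-K)^{-1}y\;\omega'\,dz .$$

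Since $(\omega-K)^{-1}=(1+\tau)(z-(1+\tau)K)^{-1}$, the stated inequality holds with

$$\varepsilon_n=\mathbf 1_{\mathcal E}\oint_\Gamma|D(z)|\,|dz|,\qquad D(z)=g(z)-y^\top\big(z-(1+\tau)K\big)^{-1}y .$$

The part of $\Gamma$ with $|\operatorname{Im}z|<\sigma/m$ has length $O(\sigma/m)$, and there $|D|\lesssim1/\sigma$ on $\mathcal E$. It contributes $O(1/m)$.

Fix any other $z\in\Gamma$. Since $\delta\le|\operatorname{Im}z|+1000\sigma$, we always have $\|R\|\le1/|\operatorname{Im}z|\lesssim m/\delta$. With (4), this gives $\mathbb E\|R\|^a\|S\|^b\lesssim\delta^{-a}$ for $0\le a,b\le4$.

Write $H_n=K^{1/2}Z$ with $Z$ standard Gaussian. The differentials satisfy

$$\|dS\|_{\mathrm F}\le4\sqrt{\|S\|/n}\,\|dZ\|_{\mathrm F},\qquad dg=y^\top R\,dS\,Ry,\qquad d\tau=\frac zn\operatorname{tr}(R^2dS).$$

The Poincaré inequality and $|z|\sigma\lesssim\delta$ give

$$\operatorname{Var}g\lesssim\frac1{n\delta^4},\qquad\operatorname{Var}\tau\lesssim\frac{|z|^2m}{n^3\delta^4}\lesssim\frac1{n^2\delta^2}. \tag{5}$$

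Integration by parts in each column of $H_n$ gives $\mathbb E[SR]=K\,\mathbb E[(1+\tau)R+n^{-1}RSR]$. Put $\bar\tau=\mathbb E\tau$. Since $SR=zR-I$,

$$\big(z-(1+\bar\tau)K\big)\mathbb ER=I+K\,\mathbb E\big[(\tau-\bar\tau)R+n^{-1}RSR\big].$$

By (5), the last term has norm $O(1/(n\delta^2))$. Also $|\bar\tau|\le(72+o(1))\sigma^2/\delta\le\delta/8$, so $z-(1+\bar\tau)K$ has an inverse of norm at most $2/\delta$. Hence

$$\big|\mathbb Eg-y^\top(z-(1+\bar\tau)K)^{-1}y\big|\lesssim1/(n\delta^3).$$

On $\mathcal E$, replacing $\bar\tau$ by $\tau$ changes the second term by $O(|\tau-\bar\tau|/\delta^2)$. Using (5) and $\delta\ge n^{-1/2}$, we obtain $\mathbb E[\mathbf 1_{\mathcal E}|D(z)|]\lesssim n^{-1/2}\delta^{-2}$.

Finally, $\delta\ge\max(1000\sigma,|\operatorname{Im}z|)$ on $\Gamma$, so $\oint_\Gamma\delta^{-2}|dz|\lesssim1/\sigma$. Thus $\mathbb E\varepsilon_n\lesssim1/(\sigma\sqrt n)=m^{-1/2}$. ∎

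### C.2 Proof of Theorem 3.2

Work on $\mathcal E$, where $\mathbb D(1100\sigma)\subset\hat{\mathbb D}\subset\mathbb D(1300\sigma)$. Lemma C.1 gives $e(\mu)\le\varepsilon_n$. The support of $\mu$ is interior to $\hat{\mathbb D}$, so by Cauchy's estimate, rational approximations of $\mu$ in $\mathcal M$ have misfit tending to $e(\mu)$. Hence, with $\varepsilon_n'=2\varepsilon_n+m^{-1/2}$, every polynomial satisfies

$$|\mu(f)-\hat\nu(f)|\le\varepsilon_n'\max_{\mathbb D(1300\sigma)}|f| . \tag{6}$$

Fix $\eta\ge0$ and an integer horizon $T'\ge1$. Set

$$Q=\max\big(q_\mu(\eta),q_{\hat\nu}(\eta)\big),\qquad b(\lambda)=(1-\eta\lambda)/Q .$$

Then $|b|\le1$ on both supports. On $\mathbb D(1300\sigma)$, the maximum of $|b|$ is attained at a real endpoint, so (2) gives $|b|\le1+5200\sigma$.

Let $j=\lceil1/\sigma\rceil$ and write $2T'=Nj+i$ with $0\le i<j$. Then $N\le2T'\sigma$, and $|b|^i$ and $|b|^j$ are bounded on the disc by an absolute constant.

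Let $\mathsf T_l$ be the Chebyshev polynomials, and let $Y$ be a sum of $N$ independent random signs. The Chebyshev recurrence gives $x^N=\mathbb E\,\mathsf T_{|Y|}(x)$, and also $|\mathsf T_l(x)|\le(1+2|x|)^l$ for complex $x$. For $\ell>0$, put

$$p(x)=\mathbb E\big[\mathsf T_{|Y|}(x)\mathbf 1_{|Y|\le\ell}\big].$$

Hoeffding's inequality gives $|p(x)-x^N|\le2e^{-\ell^2/(4T'\sigma)}$ on $[-1,1]$. The polynomial $f=b^ip(b^j)$ is bounded on the disc by $C_1^{\ell+1}$, for an absolute $C_1>1$. Choose $\ell$ so that $C_1^\ell=m^{1/12}$. Then (6) yields, for an absolute $c_1>0$,

$$|\phi_{\mu,T'}(\eta)-\phi_{\hat\nu,T'}(\eta)|\le Q^{2T'}\big(4w^{c_1T_*/T'}+C_1m^{1/12}\varepsilon'_n\big).$$

By (2), the larger of the two losses is at least $wQ^{2T'}$. Since $w\ge m^{-1/3}$, we have, simultaneously for all $\eta$ and $T'$,

$$\frac{|\phi_{\mu,T'}-\phi_{\hat\nu,T'}|}{\max(\phi_{\mu,T'},\phi_{\hat\nu,T'})}\le4w^{c_1T_*/T'-1}+O_p(m^{-1/12}). \tag{7}$$

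Because $\hat\eta^{\mathrm{ex}}$ minimizes $\phi_{\hat\nu,T}$,

$$\mathcal R_T(\hat\eta^{\mathrm{ex}})\le2\sup_{\eta\ge0}\big|\log(\phi_{\mu,T}/\phi_{\hat\nu,T})\big| . \tag{8}$$

If $T=o(T_*)$, then (7) and (8) prove consistency.

For general $T$, let $T_0=\lfloor c_1T_*/2\rfloor$. With probability tending to one, the right side of (7) is at most $1/2$ for all $T'\le T_0$. If $T\le T_0$, the regret is then at most $\log4$. If $T>T_0$, apply (2) at horizon $T_0$ to get $|\log(q_\mu/q_{\hat\nu})|\le\log(2/w)/(2T_0)$. Applying (2) again at horizon $T$ gives

$$\big|\log(\phi_{\mu,T}/\phi_{\hat\nu,T})\big|\le\log(1/w)+(T/T_0)\log(2/w).$$

Together with (8), this proves the second claim. ∎

## Appendix D. Proof of Proposition 4.1

The first row of $H_n$ is independent of the others, and its law does not depend on $t$. Discard it, and divide the remaining rows by $\sqrt{1+\rho}$. Given $U$, the resulting matrix $H$ has $n$ independent $\mathcal N(0,\Sigma)$ columns. In this appendix, $S=HH^\top/n$, and $\langle\cdot\rangle$ denotes the posterior expectation over $U$ given $H$, at a fixed $t\in[0,k]$.

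The spectrum of $\Delta_t$ lies in $[-1,4]$, and $\|U\|^2\le2$. For small $\theta$ it follows that

$$\|J\|\le3\rho,\qquad\|\Theta\|\le6\rho,\qquad\|\Sigma-I\|\le7\rho .$$

Set $E=U^\top U-I=\operatorname{diag}(0,\tilde E)$, so that $\|E\|\le1$. Applying (F1) to $G$ and $G_1$ shows that $\|E\|\lesssim(\sqrt k+x)/\sqrt m$ with probability at least $1-4e^{-x^2/2}$. Hence

$$\mathbb E\|E\|^4\lesssim k^2/m^2. \tag{9}$$

Let $\mathcal G=\{\|S-I\|\le10\sigma\}$, an event determined by $H$. As in (4), $\mathrm P(\mathcal G^c)\le2e^{-m/2}$. On $\mathcal G$, we have $\|\Sigma-S\|\le11\sigma$ for every $U$ in the support of the prior.

Put $Y=\Sigma U$, and let $u=Ue_k$ and $v=Ye_k$ be the last columns. Define $\zeta=\zeta(H)\ge0$ by

$$\zeta^4=\sup_Z\big\langle\|Z^\top u\|^4+\|Z^\top v\|^4\big\rangle,$$

where the supremum is over $(m-1)\times(k+1)$ matrices with $\|Z\|\le1$. Always $\zeta\lesssim1$.

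### D.1 Decay of information along the chain

**Lemma D.1.** On $\mathcal G$, we have $\zeta\lesssim\sqrt{k/m}+\langle\|E\|\rangle$.

*Proof.* **Fluctuations.** By (F2), the prior density of $\tilde U$ on the convex set $\{\|\tilde U\|<\sqrt2\}$ is

$$\pi(\tilde U)\propto\det(I-\tilde U^\top\tilde U/2)^{(m-k-3)/2}.$$

In the expansion

$$-\log\det(I-\tilde U^\top\tilde U/2)=\sum_{j\ge1}\frac{\operatorname{tr}\big((\tilde U^\top\tilde U)^j\big)}{j2^j},$$

each term is a positive multiple of an even power of a Schatten norm, and so is convex. The first term is $\|\tilde U\|_{\mathrm F}^2/2$. Thus $-\nabla^2\log\pi\succeq\frac{m-k-3}2I$.

Up to a term independent of $U$, the log-likelihood is

$$\mathcal H=\tfrac n2\big[\log\det(I+\Theta)-\operatorname{tr}(S\Theta)\big].$$

Its gradient in $U$ is $n(\Sigma-S)UJ$. With $\Theta_Z=ZJU^\top+UJZ^\top$, its second derivative in direction $Z$ is

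$$n\operatorname{tr}\big((\Sigma-S)ZJZ^\top\big)-\tfrac n2\operatorname{tr}(\Sigma\Theta_Z\Sigma\Theta_Z)\le33\theta m\|Z\|_{\mathrm F}^2 .$$

For small $\theta$ and large $m$, the posterior therefore satisfies (F3) with $a=m/4$.

Both $u$ and $v$ are $O(1)$-Lipschitz functions of $\tilde U$ in the Frobenius norm. Apply (F3) to each of the $k+1$ coordinates of $Z^\top u$ and $Z^\top v$, and sum their squares using Minkowski's inequality. This gives

$$\zeta\lesssim\sqrt{k/m}+\|\langle u\rangle\|+\|\langle v\rangle\| . \tag{10}$$

**Means.** Extended by zero, $\pi$ is continuously differentiable and compactly supported. For each $(a,l)$, the divergence theorem gives

$$\int\sum_j\frac{\partial}{\partial\tilde U_{aj}}\Big[(I-\tilde E)_{jl}\,\pi\,e^{\mathcal H}\Big]\,d\tilde U=0 .$$

Here $\nabla\log\pi=-(m-k-3)\,\tilde U(I-\tilde E)^{-1}$, and $\sum_j\partial_{\tilde U_{aj}}(I-\tilde E)_{jl}=-(k+1)\tilde U_{al}$. Therefore

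$$(m-2)\langle\tilde U\rangle=\big\langle(\nabla_{\tilde U}\mathcal H)(I-\tilde E)\big\rangle, \tag{11}$$

where $\nabla_{\tilde U}\mathcal H$ is the lower right block of $n(\Sigma-S)UJ$. The identity $\Sigma(I+\Theta)U=U$ also gives

$$Y=U-YJ(I+E),\qquad(\Sigma-S)U=(I-S)U-YJ(I+E). \tag{12}$$

Let $\Pi_j$ project onto the coordinates $j,\dots,k$. Since $J$ is tridiagonal, $J\Pi_j=\Pi_{j-1}J\Pi_j$. Define

$$\epsilon=\langle\|E\|\rangle,\qquad\beta_j=\max\big(\|\langle U\rangle\Pi_j\|,\|\langle Y\rangle\Pi_j\|\big).$$

The sequence $\beta_j$ is nonincreasing, and $\beta_0\le2$. The matrix $S$ is constant under the posterior. For $j\ge2$, equations (11) and (12) therefore give

$$\|\langle U\rangle\Pi_j\|\lesssim\frac nm\big(\sigma\rho\,\beta_{j-1}+\rho^2\beta_{j-2}+\sigma\rho\,\epsilon\big)\lesssim\theta(\beta_{j-2}+\epsilon),$$

$$\|\langle Y\rangle\Pi_j\|\le\|\langle U\rangle\Pi_j\|+C\rho(\beta_{j-1}+\epsilon).$$

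The constants here do not depend on $\theta$. For small $\theta$ we obtain $\beta_j\le e^{-2}(\beta_{j-2}+\epsilon)$. Since $k\ge\log m$, iteration gives $\beta_k\lesssim1/m+\epsilon$. Substitute this into (10). ∎

### D.2 The Fisher information

Let $p_t$ be the marginal density of $H$, and let $\mathcal I(t)=\mathbb E(\partial_t\log p_t)^2$.

**Lemma D.2.** For large $m$, we have $\mathcal I(t)\lesssim1$ uniformly in $t\in[0,k]$.

*Proof.* We have $\partial_t\Theta=(\rho/k)uu^\top$. Put $\gamma=\rho/(2k)$ and $B=-\gamma vu^\top$, so that $\partial_t\Sigma=B\Sigma+\Sigma B^\top$. The Gaussian density $p_{t,U}$ of $H$ given $U$ then satisfies $\partial_tp_{t,U}=-\operatorname{div}(p_{t,U}BH)$. Averaging over $U$ gives

$$\partial_tp_t=-\operatorname{div}(p_tF),\qquad F(H)=\bar BH,\qquad\bar B=\langle B\rangle .$$

Two integrations by parts give the Bochner identity

$$\mathcal I(t)=\mathbb E\big(\operatorname{div}F+F\cdot\nabla\log p_t\big)^2=\mathbb E\Big[\operatorname{tr}\big((DF)^2\big)-\nabla^2\log p_t[F,F]\Big]. \tag{13}$$

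They are justified because $p_t$ has Gaussian tails, while $F$, $\nabla\log p_t$ and their derivatives grow at most polynomially.

The Hessian $\nabla^2\log p_t$ equals $\langle\nabla^2\log p_{t,U}\rangle$ plus a covariance matrix. Since $\|\Sigma^{-1}\|\le2$,

$$-\nabla^2\log p_t[F,F]\le2\|F\|_{\mathrm F}^2\le2n\|S\|\,\|\bar B\|_{\mathrm F}^2 . \tag{14}$$

Write $\tilde B=B-\bar B$. Differentiating the posterior in $H$ gives

$$DF[Z]=\bar BZ-\big\langle\operatorname{tr}(Z^\top\Theta H)\,\tilde BH\big\rangle .$$

Let primes denote an independent posterior sample. Then

$$\operatorname{tr}\big((DF)^2\big)=n\operatorname{tr}(\bar B^2)-2n\big\langle\operatorname{tr}(\Theta\bar B\tilde BS)\big\rangle+n^2\big\langle\operatorname{tr}(\Theta'\tilde BS)\operatorname{tr}(\Theta\tilde B'S)\big\rangle . \tag{15}$$

The definition of $\zeta$ gives $\|\bar B\|\le\gamma\zeta^2$. The nuclear norms of $B$, $\bar B$ and $\tilde B$ are $O(\gamma)$, so $\|\bar B\|_{\mathrm F}^2\lesssim\gamma^2\zeta^2$. Thus the right side of (14) and the first two terms of (15) are $O\big(n(1+\|S\|)\gamma^2\zeta^2\big)$.

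By Cauchy–Schwarz and symmetry, the last term of (15) is at most $n^2\langle\operatorname{tr}(\Theta'\tilde BS)^2\rangle$. For fixed $U'$, replacing $\tilde B$ by $B$ turns a variance into a second moment, which can only increase it. Moreover,

$$|\operatorname{tr}(\Theta'BS)|=\gamma\,|u^\top SU'JU'^\top v|\le3\gamma\rho\,\|(SU')^\top u\|\,\|U'^\top v\| .$$

Conditioning on $U'$ and using the definition of $\zeta$, we bound the last term of (15) by $Cn^2\gamma^2\rho^2\|S\|^2\zeta^4$.

Since $n\rho^2\le m$, these estimates combine to give

$$\mathcal I(t)\lesssim k^{-2}\,\mathbb E\big[(1+\|S\|)^2(m\zeta^2+m^2\zeta^4)\big].$$

On $\mathcal G$ we have $\|S\|\le11$. Lemma D.1, Jensen's inequality and (9) give $\mathbb E[\mathbf 1_{\mathcal G}\zeta^4]\lesssim k^2/m^2$. Hence $\mathcal G$ contributes $O(1)$. By Cauchy–Schwarz, its complement contributes $O(m^2e^{-m/4})$. ∎

Proposition 4.1 follows, because $\operatorname{TV}(P_t,P_{t'})\le\frac12\int_t^{t'}\sqrt{\mathcal I(s)}\,ds$ for $t\le t'$. ∎

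## Appendix E. Proof of the lower bound

### E.1 Spectrum of the chain

Let $-\alpha_t$ be the smallest eigenvalue of $\Delta_t$, and put $L=\frac14\log\frac1{5w}$. Then $L\asymp\log(1/w)$ and $\frac14\log2\le L\le k/12$.

**Lemma E.1.** We have $\alpha_t\ge t/(2k^2)$ for all $t$, and $\alpha_t\le2t/k^2$ for $t\le1/2$. There is $t_1\in[1/100,4L]$ with $\alpha_{t_1}\ge L^2/k^2$ such that, for all $t\le t_1$:

- the two smallest eigenvalues of $\Delta_t$ differ by at least $1/(2k^2)$;
- the unit eigenvector $x$ for $-\alpha_t$ satisfies $x_0^2\ge5w/2$.

*Proof.* The test vector $(\sqrt k,1,\dots,1)$ gives $\alpha_t\ge t/(2k^2)$. For every $x$ and $j\ge1$, Cauchy–Schwarz gives

$$(x_j-x_0/\sqrt k)^2\le k\,x^\top\Delta_0x . \tag{16}$$

Hence $x^\top\Delta_tx\ge(1-2t)\,x^\top\Delta_0x-2tx_0^2/k^2$, which proves the upper bound on $\alpha_t$.

The second eigenvalue of $\Delta_t$ is nonnegative, since $\Delta_t$ is a rank-one perturbation of $\Delta_0\succeq0$. If $t\le1$ and $x_0=0$, then (16) gives $x^\top\Delta_tx\ge(1-t)\|x\|^2/k^2$. By the Courant–Fischer theorem, the gap is at least $\big((1-t)_++t/2\big)/k^2\ge1/(2k^2)$.

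Write $\alpha_t=2\cosh\kappa-2$ with $\kappa\ge0$, and let $t_1$ be the first $t$ at which $\kappa=L/k$. Then $\alpha_{t_1}\ge L^2/k^2$, so $t_1\ge\min(1/2,L^2/2)\ge1/100$.

Let $t\le t_1$. Solving the eigenvalue equation from row $0$ shows that the eigenvector is proportional to $(\sqrt k,\psi(1),\dots,\psi(k))$, where

$$\psi(s)=\cosh\kappa s+b\sinh\kappa s,\qquad b=(2k-1)\tanh(\kappa/2)\le k\kappa .$$

Since $\psi(j)\le(1+b)e^{k\kappa}\le e^{2L}$, the normalized vector has $x_0^2\ge e^{-4L}/2=5w/2$.

The last row of the eigenvalue equation reads $t/k=\psi(k+1)/\psi(k)-1$. For $s\ge k$ and $\kappa>0$,

$$\psi'(s)/\psi(s)\le\kappa\big(1+\min(k\kappa,\coth k\kappa)\big)\le3\kappa .$$

Thus $t_1\le k(e^{3L/k}-1)\le4L$. ∎

### E.2 Reduction to two deterministic loss curves

Put $\rho'=\rho/(1+\rho)$. For $t\le t_1$, let $\mu_t$ be the average of the point mass at $3$ and the spectral measure of $(I-\rho'\Delta_t)^{-1}$ at $e_0$. For small $\theta$, its atoms other than $3$ lie in $[0.99,1.01]$, and the smallest is $1/(1+\rho'\alpha_t)$. By Lemma E.1, $\mu_t\in\mathcal M$.

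Write $\phi^t=\phi_{\mu_t,T}$, let $\eta^t$ be its minimizer, and set $\mathcal R^t(\eta)=\log(\phi^t(\eta)/\phi^t(\eta^t))$. Fix $h=\min(1/100,1/(4C_0))$.

**Lemma E.2.** Suppose $t,t'\in[0,t_1]$ satisfy $|t-t'|\le h$, and $\max(\mathcal R^t(\eta),\mathcal R^{t'}(\eta))\ge\varrho$ for all $\eta\ge0$. Then, for large $n$, every rule satisfies

$$\sup_{\mathcal D_m(w)}\mathrm P\big(\mathcal R_T(\hat\eta)\ge\varrho-o(1+T/T_*)\big)\ge1/3,$$

where the error term is deterministic and does not depend on the rule.

*Proof.* By (9), the event $\mathcal U=\{\|E\|\le m^{-2/5}\}$ has probability tending to one. On $\mathcal U$, define $\Theta^\circ$ and $K^\circ$ as in (1), with $U$ replaced by the orthonormal frame $U(U^\top U)^{-1/2}$. The first column of this frame is still $e_0$, so the spectral measure of $K^\circ$ at $y$ is $\mu_t$. Also,

$$\|\Theta-\Theta^\circ\|+\|K-K^\circ\|\lesssim\rho\,m^{-2/5}.$$

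The top eigenvalue of $\Theta^\circ$ is separated from the others by at least $\rho/(2k^2)$. By the Weyl and Davis–Kahan inequalities, the top eigenvalue of $\Theta$ is simple, and its eigenvector moves by $O(k^2m^{-2/5})=o(\sqrt w)$. This is the eigenvector for $\lambda_-(K)$, so its label weight is at least $(5/4-o(1))w$. Thus the dataset (1) belongs to $\mathcal D_m(w)$ on $\mathcal U$.

We claim that, on $\mathcal U$,

$$\sup_{\eta\ge0}\big|\log(\phi_{\infty,T}/\phi^t)\big|=o(1+T/T_*). \tag{17}$$

If $T\sigma\le m^{1/20}$, then (2) and (3) bound the relative error by $CT\sigma m^{-2/5}/w\le Cm^{-1/60}$. If $T\sigma>m^{1/20}$, then (2) bounds the left side by $\log(1/w)+CT\sigma m^{-2/5}=o(T/T_*)$. This proves (17).

The events $\{\mathcal R^t(\hat\eta)\ge\varrho\}$ and $\{\mathcal R^{t'}(\hat\eta)\ge\varrho\}$ cover the sample space. The rule's inputs other than $H_n$ are independent of $(U,H_n)$ and have the same law at $t$ and $t'$. Proposition 4.1 therefore gives

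$$P_t\big(\mathcal R^t(\hat\eta)\ge\varrho\big)+P_{t'}\big(\mathcal R^{t'}(\hat\eta)\ge\varrho\big)\ge3/4 .$$

One of these probabilities is at least $3/8$. For that parameter, some $U\in\mathcal U$ gives conditional probability at least $3/8-o(1)$. Now apply (17). ∎

### E.3 Proof of Theorem 3.1 for $T\ge CT_*$

Between $t=0$ and $t=t_1$, the smallest atom of $\mu_t$ decreases by at least $c\rho L^2/k^2\gtrsim L/T_*$. For $C$ large, Lemma B.1 gives

$$\eta^{t_1}-\eta^0\ge cL/T_*-4\log(1/w)/T\gtrsim L/T_* .$$

Divide $[0,t_1]$ into $\lceil4L/h\rceil\lesssim L$ equal intervals. The endpoints $t,t'$ of one interval satisfy $\eta^{t'}-\eta^t\ge c_2/T_*$, for an absolute $c_2>0$.

It remains to convert this separation into regret. For $C$ large, Lemma B.1 gives $|\eta^s-1/2|\le0.01$ for all $s\le t_1$. Write $\phi^s=\phi^++\phi^-$, where $\phi^+=\frac12(3\eta-1)^{2T}$ is the contribution of the atom at $3$. On $[0.45,0.55]$, direct differentiation gives

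$$(\log\phi^+)'\in[3T,18T],\qquad-(\log\phi^-)'\in[3T,18T].$$

The derivatives of $\phi^+$ and $\phi^-$ cancel at $\eta^s$, so each term is at least $\phi^s(\eta^s)/7$ there. Using $\phi^+$ to the right, $\phi^-$ to the left, and the convexity of $\phi^s$, we obtain

$$\mathcal R^s(\eta)\ge3T\min(|\eta-\eta^s|,0.04)-\log7\qquad(\eta\ge0).$$

Every $\eta$ is at distance at least $c_2/(2T_*)$ from one of $\eta^t$ and $\eta^{t'}$. Since $T_*\to\infty$, Lemma E.2 applies with $\varrho=\frac32c_2T/T_*-\log7$. For $C$ large, this proves the first claim.

### E.4 Proof of Theorem 3.1 in the critical window

Let $w$ be fixed, and suppose $T/T_*\not\to0$. By Section E.3, it suffices to treat a subsequence along which $2T\rho'/k^2\to s_0\in(0,\infty)$. We compare $t=0$ with $t=h$.

For $t\in\{0,h\}$, define

$$g_t(s)=\big(e^{-sk^2\Delta_t}\big)_{00}.$$

Lemma E.1 gives $|g_t(s)|\le e^{2h\operatorname{Re}s}$ for $\operatorname{Re}s>0$. By Montel's theorem, along a further subsequence, $g_t$ converges locally uniformly on this half-plane to a holomorphic function $\bar g_t$. For real $s>0$, the spectral theorem and Lemma E.1 give

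$$1/2\le g_0(s)\le1,\qquad g_h(s)\ge we^{hs/2}. \tag{18}$$

We claim that $\bar g_h(s_0)>\bar g_0(s_0)$. The matrix $-\Delta_0$ has nonnegative off-diagonal entries, and $-\Delta_h\ge-\Delta_0$ entrywise. Hence $e^{-a\Delta_h}\ge e^{-a\Delta_0}\ge0$ entrywise for all $a\ge0$. For $0<s<s_0$, the semigroup property gives

$$g_h(s_0)-g_0(s_0)\ge\big(g_h(s)-g_0(s)\big)\,g_0(s_0-s)\ge\tfrac12\big(g_h(s)-g_0(s)\big)\ge0 .$$

If the two limits agreed at $s_0$, they would agree on $(0,s_0)$, and so on the whole half-plane. This contradicts (18) for large $s$.

Now fix $x\in\mathbb R$ and put $\eta=\frac12+\frac x{4T}$. Uniformly over the eigenvalues $a$ of $\Delta_t$,

$$4^T\Big(1-\frac\eta{1-\rho'a}\Big)^{2T}=e^{-x-s_0k^2a}+o(1).$$

Indeed, $k^2a\ge-2h$, and Taylor expansion proves this for $k^2a$ in any bounded set. For larger $k^2a$, both sides are small by monotonicity. Consequently,

$$2\cdot4^T\phi^t\Big(\frac12+\frac x{4T}\Big)\to e^{3x}+\bar g_t(s_0)\,e^{-x}.$$

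These functions are convex, so their minimizers and minimum values converge. The two limiting minimizers, $\frac14\log(\bar g_t(s_0)/3)$, are distinct.

At the midpoint of these minimizers, both regrets converge to positive limits. By convexity, every $\eta$ has at least the midpoint regret under one of the two parameters. Thus Lemma E.2 applies with a constant $\varrho>0$. Since $T/T_*$ is bounded, no rule is consistent. ∎

## Appendix F. Direct transfer

### F.1 Proof of Proposition 3.5

Restrict to the range of $K$, and put $\varsigma=\sqrt{r/n}\asymp1/T$ and $K_0=\operatorname{diag}(3,I_{r-1})$. By (F1), $\|A_n-K_0\|=O_p(\varsigma)$ and $\|\chi_n+y\|=O_p(\varsigma)$. Both $\varsigma^2$ and $n^{-1/2}$ are $o(1/T)$.

Let $b$ be the first column of $A_n$ with its first entry set to zero. Put $Z=\frac12(be_1^\top-e_1b^\top)$ and $O=e^Z$. Then $O$ is orthogonal and $\|O-I\|=O_p(\varsigma)$. Since $K_0Z-ZK_0=-(be_1^\top+e_1b^\top)$, conjugation by $O$ removes the off-diagonal blocks of $A_n$ up to $O_p(\varsigma^2)$. Also, $n\|V\|^2-1$ and $S_{11}-3$ are $O_p(n^{-1/2})$. Hence, in operator norm,

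$$O^\top A_nO=\operatorname{diag}(3,W)+o_p(1/T),$$

where $W$ is the sample covariance of $n$ standard Gaussian vectors in $\mathbb R^{r-1}$.

By (F1), $\|W-I\|\le8\varsigma$ with probability tending to one. By (F4) and orthogonal invariance, the spectral measure of $(W-I)/\varsigma$ at a fixed unit vector converges in probability to the semicircle law. Using (3) to discard the $o_p(1/T)$ error, we obtain, for $\eta=\frac12+\frac x{4T}$ and fixed $x$,

$$2\cdot4^T\phi_{n,T}(\eta)\xrightarrow{p}e^{3x}+Me^{-x},\qquad2\cdot4^T\phi_{\infty,T}(\eta)\to e^{3x}+e^{-x}.$$

By convexity, the convergence is locally uniform and the minimizers converge. The function $e^{3x}+Me^{-x}$ has minimum $4(M/3)^{3/4}$, attained at $e^{4x}=M/3$. Substitution gives both limits. Jensen's inequality gives $M>1$, and the arithmetic–geometric mean inequality shows that the second limit is positive. ∎

### F.2 Proof of Theorem 3.4

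Suppose $T\sigma\to0$. We have $\|A_n-K\|=O_p(\sigma)$ and $\|\chi_n+y\|=O_p(\sigma)$, and both perturbations are supported on the range of $K$. By (2) and (3),

$$\sup_{\eta\ge0}|\phi_{n,T}/\phi_{\infty,T}-1|=O_p(T\sigma/w)=o_p(1).$$

As in (8), direct transfer is consistent.

Conversely, suppose $T\sigma\ge\xi>0$ along a subsequence. If $T/\sqrt n\to0$ along a further subsequence, apply Proposition 3.5 with $r=\lfloor\xi^2n/T^2\rfloor\le m$. Otherwise $T/\sqrt n$ is bounded away from zero. Then $T/T_*\to\infty$, and Theorem 3.1 applies. In both cases direct transfer is inconsistent. ∎

## References

- Bai, Z. D. and Y. Q. Yin (1988). Convergence to the semicircle law. *Annals of Probability* 16.
- Baik, J., G. Ben Arous and S. Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability* 33.
- Bakshi, A., A. V. Singh and X. Tan (2026). Optimal spectrum estimation. arXiv:2609.30171.
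- Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.
- Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I.
- Eaton, M. L. (1989). *Group Invariance Applications in Statistics*. IMS.
- El Karoui, N. (2008). Spectrum estimation for large dimensional covariance matrices using random matrix theory. *Annals of Statistics* 36.
- Fanizza, M., R. O'Donnell and C. Wadhwa (2026). Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.
- Ghosh, N., D. Wu and A. Bietti (2026). Understanding the mechanisms of fast hyperparameter transfer. arXiv:2512.22768.
- Hayou, S. (2026). A proof of learning rate transfer under $\mu$P. *AISTATS*. arXiv:2511.01734.
- Knowles, A. and J. Yin (2017). Anisotropic local laws for random matrices. *Probability Theory and Related Fields* 169.
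- Kong, W. and G. Valiant (2017). Spectrum estimation from samples. *Annals of Statistics* 45.
- Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. AMS.
- Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.
- Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. *IEEE Transactions on Information Theory* 54.
- Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- Newman, D. J. and T. J. Rivlin (1976). Approximation of monomials by lower degree polynomials. *Aequationes Mathematicae* 14.
- Noci, L., A. Meterez, T. Hofmann and A. Orvieto (2024). Super consistency of neural network landscapes and learning rate transfer. *NeurIPS*.
- Pelecanos, A., J. Spilecki, E. Tang and J. Wright (2026). The Keyl–Werner algorithm is not optimal for spectrum estimation. arXiv:2607.27117.
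- Sachdeva, S. and N. K. Vishnoi (2014). Faster algorithms via approximation theory. *Foundations and Trends in Theoretical Computer Science* 9.
- Sakai, M. and M. Imaizumi (2026). Fast learning rate transfer in shallow linear networks at growing training horizons. arXiv:2609.35029.
- Wen, G. G., A. Bietti, N. Ghosh, T. Misiakiewicz and D. Wu (2026). On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449.
- Woodworth, B. and N. Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- Yang, G., E. J. Hu, et al. (2021). Tuning large neural networks via zero-shot hyperparameter transfer. *NeurIPS*.
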